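\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\Gb}{\bar\Gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Distributed Algorithm with a $1/T^3$ Rate\\ for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data of a generalized linear model is spread over many machines, a basic cost of training is the number $T$ of communication rounds. For general convex regularizers, the adaptive Newton method of D\"unner et al.\ has error $O(1/T)$, and accelerated methods have error $O(1/T^2)$. We show that the same assumptions on the objective allow error $O(1/T^3)$, with messages of the same size and without logarithmic factors. For strongly convex regularizers, the worst-case number of rounds drops from the square root to the cube root of the condition number. The algorithm is deterministic and learns from rejected steps: each one yields either a rank-one correction of the model or a cut of a Gaussian measure. It adapts to the spectrum of the data without knowing it. We also prove that the $1/T^3$ bound is optimal, up to an absolute constant, among zero-respecting protocols with unlimited local computation.
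\end{abstract}

\section{Introduction}

Synchronizing the machines of a cluster is often far more expensive than computing on them. This motivates algorithms that do more work between two rounds of communication in order to need fewer rounds. The Adaptive Distributed Newton method (ADN) of \citet{duenner2018} is one of them. It minimizes a block-diagonal second-order model, tests the resulting step, and rescales the model if the test fails. Its main theorem gives accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds. Acceleration improves this to $O(\varepsilon^{-1/2})$ \citep{ma2017}, which to our knowledge is the best bound available for this problem class. In this paper we lower the exponent to $1/3$.

\paragraph{Problem Setup \& Distributed Setting.}
We minimize
\begin{equation}\label{eq:F}
F(\alpha):=f(A\alpha)+g(\alpha),\qquad g(\alpha):=\sum\nolimits_{i=1}^n g_i(\alpha_i).
\end{equation}
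Here $0\ne A\in\R^{d\times n}$, the function $f:\R^d\to\R$ is convex with $\frac1\tau$-Lipschitz gradient, and the $g_i$ are closed, proper and convex. We assume that a minimizer $\alpha^\star$ exists. For a starting point $\alpha_0\in\dom g$ we put $D:=\|\alpha^\star-\alpha_0\|$ and $\varepsilon_0:=F(\alpha_0)-F(\alpha^\star)$.

The columns of $A$ are partitioned arbitrarily into sets $\mathcal I_1,\dots,\mathcal I_K$. Worker $k$ holds the submatrix $A_{[k]}$, the coordinates $\alpha_{[k]}$ and the functions $g_i$ for $i\in\mathcal I_k$. The master knows $f$ and $\tau$. In one \emph{round}, the master broadcasts $O(d)$ real numbers, the workers compute, and each of them returns $O(d)$ real numbers. The main theorem of \citet{duenner2018} is proved in the \emph{bounded setting}
\begin{equation}\label{eq:bounded}
\dom g_i\subseteq[-L,L]\quad\text{and}\quad\|A_{:,i}\|\le R\qquad\text{for all } i .
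\end{equation}
We assume \eqref{eq:bounded} only where we say so.

We write $s_1\ge s_2\ge\dots$ for the singular values of $A$ and $\|A\|_{S_p}$ for their $\ell_p$ norm, so that $\|A\|_F=\|A\|_{S_2}$ and $\|A\|=\|A\|_{S_\infty}$. Further, $\|u\|_M^2:=u^\top Mu$ and $\log_+:=\max\{0,\log\}$. In our results, $O(\cdot)$ hides absolute constants only.

\paragraph{Learning from rejected steps.}
Under \eqref{eq:bounded}, $s_1^2$ can be as large as $nR^2$, and accelerated methods pay for this in every round. However, $s_j^2\le nR^2/j$, so only a few directions are that difficult. For a quadratic objective one can find these directions and solve for them exactly. In \eqref{eq:F} they interact with the non-smooth functions $g_i$, which the master never sees. We therefore treat them by cutting planes and treat the remaining directions by acceleration. The two mechanisms share a single loop, so that their costs add rather than multiply.

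\paragraph{Contributions.}
We propose a distributed level method with the following guarantees (see Table~\ref{tab}).
First, in the bounded setting it needs $O(1+(n^2L^2R^2/(\tau\varepsilon))^{1/3})$ rounds, for any partition of the data and any number of workers.
Second, for $\mu$-strongly convex $g_i$ it converges linearly, with a cube-root dependence on $\|A\|_F^2/(\mu\tau)$.
Third, both results follow from a bound in terms of the whole spectrum of $A$, which needs no bounded support and also contains the accelerated rates.
Fourth, the first bound cannot be improved by any zero-respecting protocol.
These are results on communication. The master computes considerably more than in ADN, and our constants are large.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & convex $g_i$ & $\mu$-strongly convex $g_i$\\
\midrule
ADN \citep{duenner2018} & $C/\varepsilon$ & $\kappa\log(\varepsilon_0/\varepsilon)$\\
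Acceleration \citep{ma2017,nesterov2013} & $(C/\varepsilon)^{1/2}$ & $\kappa^{1/2}\log(\varepsilon_0/\varepsilon)$\\
Theorems~\ref{th:convex} and~\ref{th:strong} & $(C/\varepsilon)^{1/3}$ & $\kappa^{1/3}\log(\varepsilon_0/\varepsilon)$\\
Lower bound (Theorem~\ref{th:lower}) & $(C/\varepsilon)^{1/3}$ & $\kappa^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Order of the worst-case number of rounds under \eqref{eq:bounded}, where $C=n^2L^2R^2/\tau$ and $\kappa=nR^2/(\mu\tau)$. The first row is for balanced partitions and a model scaling $\sigma_{\sup}$ of order $K$. Its dependence on $n$ is explained in Remark~\ref{rem:n}.}
\label{tab}
\end{table}

\section{Method Description}

The core of the method is a \emph{phase}, which shrinks a bound $\Delta$ on the duality gap by the factor $3/4$. A phase assumes that $g$ is $\mu$-strongly convex with $\mu>0$, and it has an integer parameter $m\ge1$ that determines its length. An outer loop reduces the general case to this one.

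\subsection{Block-Separable Model}

For $\alpha\in\dom g$ and $w\in\R^d$ define
\[
P_\alpha(w):=f^*(w)-\ip{w}{A\alpha}-g(\alpha),\qquad
P(w):=\sup_\alpha P_\alpha(w)=f^*(w)+g^*(-A^\top w),
\]
where $^*$ denotes the convex conjugate. Thus $P$ is the dual objective and each $P_\alpha$ is a convex minorant of it. Since $f^*$ is $\tau$-strongly convex and $A\alpha\in\partial f^*(\nabla f(A\alpha))$,
\begin{equation}\label{eq:weak}
P_\alpha(w)\ \ge\ -F(\alpha)+\tfrac\tau2\|w-\nabla f(A\alpha)\|^2 .
\end{equation}
In particular, the gap $\Gap(\alpha,x):=F(\alpha)+P(x)$ bounds the suboptimality of both $\alpha$ and $x$.

To obtain a minorant that is nearly tight at a point $y$, the workers solve
\begin{equation}\label{eq:local}
\min_\alpha\ \ip{y}{A\alpha}+g(\alpha).
\end{equation}
This problem splits over the workers, and even over the coordinates. We call $\alpha$ a \emph{$\delta$-solution} if its value is within $\delta$ of the minimum. Any local solver may be used, and error $\delta/K$ on each worker suffices. Given such an $\alpha$, a point $z$ and a matrix $M\succeq I$, the master minimizes the model
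\begin{equation}\label{eq:model}
\model(w):=P_\alpha(w)+4\tau m\|w-z\|_M^2 .
\end{equation}

\subsection{Approximation Quality of the Model}

Let $z^+$ be the minimizer of \eqref{eq:model} and let $u:=z^+-z$. The step $u$ can be rejected for two reasons.

\paragraph{Adaptive Choice of $M$.}
The matrix $M$ is a lower estimate of $I+\Gamma$, where
\[
\Gamma:=\frac{AA^\top}{\mu\tau m^2}.
\]
If $M$ underestimates the curvature along $u$ by more than a factor $4$, we apply a symmetric rank-one correction. This takes the place of the scalar rescaling in ADN.

\paragraph{Adaptive Choice of $z$.}
A phase aims at a level $\ell$ of the dual objective. If $\model(z^+)$ is well above $\ell$, then a hyperplane separates $z$, with a margin, from all points that reach this level. We collect the resulting half-spaces in a polyhedron $Q$, and choose the next $z$ centrally in $Q$ with respect to an isotropic Gaussian measure $\pi$.

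\begin{definition}[center]\label{def:center}
Let $Q$ be convex with $\pi(Q)>0$. A point $z$ is a \emph{center} of $Q$ if $\frac14\pi(Q)\le\pi(Q\cap H)\le\frac34\pi(Q)$ for every half-space $H$ whose boundary contains $z$.
\end{definition}

Under a log-concave density, every half-space containing the mean has probability at least $1/e$ \citep[Lemma~5.12]{lovasz2007}. Hence the mean of $\pi$ conditioned on $Q$ is a center. It is our default choice.

\subsection{Algorithm Procedure}

Algorithm~\ref{alg:phase} describes a phase. If $2m$ steps are successful, it returns an improved dual point. Otherwise it tries to combine the local solutions into an improved primal point. We will show that one of the two attempts works as soon as $m$ is large enough.

\begin{algorithm}[h]
\caption{One phase, for $\mu$-strongly convex $g$}
\label{alg:phase}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} an integer $m\ge1$, a number $\Delta>0$, and $(\ab,\bar x)$ with $\Gap(\ab,\bar x)\le\Delta$.
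\STATE $\ell:=-F(\ab)+\frac\Delta2$,\quad $c:=\nabla f(A\ab)$,\quad $\nu^2:=\frac{\Delta}{256\tau m}$,\quad $\pi:=\mathcal N(c,\nu^2I)$,\quad $\delta:=\frac{\Delta}{32m}$
\STATE $x:=\bar x$,\quad $M:=I$,\quad $Q:=\R^d$,\quad $\alpha^{(0)}:=\ab$
\FOR{$t=1,\dots,555m$}
\STATE Let $z$ be a center of $Q$ and $y:=(1-\frac1m)x+\frac1m z$
\STATE Compute a $\delta$-solution $\alpha^{(t)}$ of \eqref{eq:local} on the workers
\STATE $z^+:=\argmin\model$, with $\alpha=\alpha^{(t)}$ in \eqref{eq:model}, and $u:=z^+-z$
\IF{$\model(z^+)>\ell+\Delta/8$}
\STATE $Q:=Q\cap\{w:\ip{Mu}{w-z}\ge0\}$ \hfill(\emph{cut})
\ELSIF{$u^\top(I+\Gamma)u>4u^\top Mu$}
\STATE $r:=(I+\Gamma-M)u$ and $M:=M+rr^\top/(u^\top r)$ \hfill(\emph{correction})
\ELSE
\STATE $x:=(1-\frac1m)x+\frac1m z^+$ \hfill(\emph{successful step})
\STATE If this is successful step number $2m$, {\bfseries return} $(\ab,x)$
\ENDIF
\ENDFOR
\STATE Minimize $\Phi(\omega):=f\big(\sum_t\omega_tA\alpha^{(t)}\big)+\sum_t\omega_tg(\alpha^{(t)})$ over probability vectors $(\omega_t)_{t=0}^{555m}$
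\STATE If $\Phi(\omega)\le-\ell$, {\bfseries return} $(\sum_t\omega_t\alpha^{(t)},\bar x)$. Otherwise the phase {\bfseries fails}.
\end{algorithmic}
\end{algorithm}

For general convex $g$, put $g^\lambda(\alpha):=g(\alpha)+\frac\lambda2\|\alpha-\alpha_0\|^2$, and define $F^\lambda$, $P_\alpha^\lambda$, $P^\lambda$ and $\Gap^\lambda$ with $g^\lambda$ in place of $g$. Algorithm~\ref{alg:outer} runs through the values
\[
\lambda_j:=2^{-j}\cdot 8\bar s^2/\tau,\qquad j=0,1,\dots,
\]
where $\bar s$ is any upper bound on $\|A\|$. The default is $\bar s=\|A\|_F$, which takes one round to compute. The parameter $m$ is found by doubling. Neither $D$, $\varepsilon$ nor the spectrum of $A$ is an input.

\begin{algorithm}[h]
\caption{Distributed level method}
\label{alg:outer}
\begin{algorithmic}[1]
\STATE \emph{Stage $0$:} set $m:=1$ and $\bar x:=\nabla f(A\alpha_0)$. Solve \eqref{eq:local} for $y=\bar x$ and $g^{\lambda_0}$, exactly or so that the result $\ab$ has error at most $\lambda_0\|\ab-\alpha_0\|^2/16$. If $\ab=\alpha_0$, stop.
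\FOR{\emph{stage} $j=1,2,\dots$}
\STATE $\Delta:=\frac52\lambda_j\|\ab-\alpha_0\|^2$
\WHILE{$\Delta>\lambda_j\|\ab-\alpha_0\|^2/8$}
\STATE Run Algorithm~\ref{alg:phase} for $g^{\lambda_j}$ with $\mu=\lambda_j$
\STATE If it fails, set $m:=2m$. Otherwise replace $(\ab,\bar x)$ by its output and set $\Delta:=\frac34\Delta$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Strongly Convex Variant.}
If $g$ itself is $\mu$-strongly convex for a known $\mu>0$, we leave Algorithm~\ref{alg:outer} after the first stage $J\ge0$ with $\lambda_J\le\mu$. We set $\Delta:=3\lambda_J\|\ab-\alpha_0\|^2$ and $m:=1$. We then run phases for $g$, updating $m$, $\Delta$ and $(\ab,\bar x)$ as before, until $\Delta\le\varepsilon$.

\section{Implementation}\label{sec:impl}

\subsection{Shared Information}
An iteration of Algorithm~\ref{alg:phase} takes at most two rounds. In the first, the master sends $y$, and worker $k$ returns $A_{[k]}\alpha^{(t)}_{[k]}$ and its share of $g(\alpha^{(t)})$. In the second, the master sends $u$ and receives $A_{[k]}A_{[k]}^\top u$. Only the sums of the replies are used. The vectors $\alpha^{(t)}$ stay on the workers.

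At the end of a phase the master sends at most $555m+1$ weights $\omega_t$. One more round collects $A\ab$, $g(\ab)$ and $\|\ab-\alpha_0\|^2$. A phase therefore costs $O(m)$ rounds.

\subsection{Computation on the Master}
The master stores $M$ as the identity plus $O(m)$ rank-one terms, and $Q$ as $O(m)$ half-spaces. It has to minimize $f^*$ plus a quadratic, to minimize $\Phi$, and to compute centers. None of this involves communication. The conditional mean is an integral over the span of the cut normals, which has dimension $O(m)$. Definition~\ref{def:center} leaves room to approximate it by sampling, as in \citet{bertsimas2004}. We work in exact real arithmetic and do not analyze running time.

\section{Convergence Analysis}

The data matrix enters our bounds through the quantities
\begin{equation}\label{eq:m}
m(\lambda):=\min\Big\{m\in\{1,2,\dots\}:\ \sum_i\log_+\frac{s_i}{m\sqrt{\lambda\tau}}\le m\Big\},
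\qquad
\cT(\lambda):=\sum_{j=0}^{J(\lambda)}m(\lambda_j),
\end{equation}
where $J(\lambda)$ is the first index $j\ge0$ with $\lambda_j\le\lambda$. Singular values below the threshold $m\sqrt{\lambda\tau}$ cost nothing, and those above it cost only a logarithm each. In comparison, the usual accelerated bound corresponds to taking $m$ so large that no singular value exceeds the threshold.

\begin{theorem}[non-strongly convex $g_i$]\label{th:convex}
Let $f$ be $\frac1\tau$-smooth, let the $g_i$ be convex, and let $D,\varepsilon>0$. Algorithm~\ref{alg:outer} finds $\ab$ with $F(\ab)-F(\alpha^\star)\le\varepsilon$ in $O(\cT(\varepsilon/D^2))$ rounds. For $\bar s=\|A\|_F$ this is
\[
O\bigg(1+\Big(\frac{\|A\|_F^2D^2}{\tau\varepsilon}\Big)^{1/3}\bigg).
\]
In the bounded setting \eqref{eq:bounded}, the same run finds a pair with duality gap $\Gap(\ab,\bar x)\le\varepsilon$ in
\[
O\bigg(1+\Big(\frac{n^2L^2R^2}{\tau\varepsilon}\Big)^{1/3}\bigg)\quad\text{rounds.}
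\]
\end{theorem}

\begin{theorem}[strongly convex $g_i$]\label{th:strong}
Let $f$ be $\frac1\tau$-smooth, let the $g_i$ be $\mu$-strongly convex, and let $0<\varepsilon\le\varepsilon_0$. The strongly convex variant finds a pair with $\Gap(\ab,\bar x)\le\varepsilon$ in $O(\cT(\mu)+m(\mu)\log(2\varepsilon_0/\varepsilon))$ rounds. For $\bar s=\|A\|_F$ this is
\[
O\bigg(\Big(1+\frac{\|A\|_F^2}{\mu\tau}\Big)^{1/3}\log\frac{2\varepsilon_0}{\varepsilon}\bigg).
\]
\end{theorem}

The explicit rates come from the case $p=2$ of the next lemma. For $p=\infty$ we read $p/(p+1)$ as $1$.

\begin{lemma}\label{lem:schatten}
Let $p\in[1,\infty]$ and $B\ge\|A\|_{S_p}$, and put $X(\lambda):=(B/\sqrt{\lambda\tau})^{p/(p+1)}$. Then
\[
m(\lambda)\le\lceil X(\lambda)\rceil\qquad\text{and}\qquad\cT(\lambda)=O\big(1+\log_+(\bar s/B)+X(\lambda)\big).
\]
\end{lemma}

A single run satisfies these bounds for all $p$ at once. The case $p=\infty$ gives the accelerated bound $\|A\|D/\sqrt{\tau\varepsilon}$, up to an additive term $O(1+\log\operatorname{rank}A)$. The case $p=1$ gives the exponent $1/4$ for data of bounded nuclear norm.

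\begin{remark}[local second-order information]
Separability of $g$ is used only to split \eqref{eq:local} over the workers. We may therefore substitute $H^{1/2}\alpha$ for $\alpha$, where $H\succ0$ is block diagonal. This replaces $A$ by $AH^{-1/2}$ and $D$ by $\|\alpha^\star-\alpha_0\|_H$. Take the blocks $A_{[k]}^\top A_{[k]}+\eta I$ with small $\eta>0$, and $B=\bar s=\sqrt K$. The case $p=\infty$ then gives the rate $K\sum_k\|A_{[k]}(\alpha^\star-\alpha_0)_{[k]}\|^2/(\tau T^2)$, which \citet{ma2017} obtain with their safe parameter choice.
\end{remark}

\noindent\textbf{Proof Sketch}

\smallskip\noindent
We state the lemmas here and prove them in the Appendix. Steps 1 to 3 concern a single phase with valid input. Let $\Gb$ be obtained from $\Gamma$ by raising every eigenvalue below $1$ to $1$. By \eqref{eq:m},
\begin{equation}\label{eq:Gb}
I\preceq\Gb,\qquad I+\Gamma\preceq2\Gb,\qquad\text{and}\qquad\det\Gb\le e^{2m}\ \text{ whenever } m\ge m(\mu).
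\end{equation}

\noindent\textbf{Step 1.} A successful step is an accelerated step on the dual. It removes a fraction $1/m$ of the distance to a value slightly above the level.

\begin{lemma}[successful steps]\label{lem:success}
For every $m\ge1$, a pair returned by Algorithm~\ref{alg:phase} has duality gap at most $\frac34\Delta$.
\end{lemma}

\noindent\textbf{Step 2.} Every correction multiplies $\det M$ by more than $4$, while $M$ stays below $I+\Gamma$.

\begin{lemma}[corrections]\label{lem:corr}
Throughout a phase, $I\preceq M\preceq I+\Gamma$. If $m\ge m(\mu)$, there are fewer than $3m$ corrections.
\end{lemma}

\noindent\textbf{Step 3.} The main task is to bound the number of cuts independently of the dimension. Each cut removes a quarter of the Gaussian mass of $Q$. If the phase fails, some point near $c$ satisfies all cuts with a margin, measured in the norm $\|\cdot\|_{\Gb^{-1}}$ of the cut normal. We compare $\pi$ with a Gaussian of covariance $\nu^2\Gb^{-1}$ around that point. This comparison loses a factor $e^{O(m)}$ once, and only $5\%$ for each cut. The matrix $\Gb$ appears only in the proof, so the master never has to learn it.

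\begin{lemma}[cuts]\label{lem:cuts}
If $m\ge m(\mu)$ and the phase fails, then it has made fewer than $550m$ cuts.
\end{lemma}

A failing phase has $555m$ iterations, of which fewer than $2m$ are successful. By Lemmas~\ref{lem:corr} and~\ref{lem:cuts}, \emph{a phase with $m\ge m(\mu)$ cannot fail}.

\smallskip
\noindent\textbf{Step 4.} Finally, each stage provides a good starting pair for the next one.

\begin{lemma}[stages]\label{lem:stage}
If Algorithm~\ref{alg:outer} stops in stage $0$, then $\alpha_0$ is optimal. Otherwise every phase receives valid input, and every stage contains at most $19$ phases that do not fail. At the end of each stage $j\ge0$,
\begin{equation}\label{eq:inv}
\Gap^{\lambda_j}(\ab,\bar x)\le\lambda_j\|\ab-\alpha_0\|^2/8 .
\end{equation}
\end{lemma}

Adding up the lengths of the phases gives both theorems.

\section{Related Work}

\textbf{Distributed Primal-Dual and Newton-type Methods.}
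Our problem class and communication model are those of CoCoA \citep{smith2018} and ADN \citep{duenner2018}. From ADN and trust-region methods we also take the pattern of counting successful and unsuccessful steps separately. Accelerated CoCoA+ \citep{ma2017} has the rate $1/T^2$. DANE \citep{shamir2014} and DiSCO \citep{zhang2015} can need fewer rounds when the loss is smooth and the workers hold statistically similar data. We make no such assumption. ADN retains some advantages over our method: it does not need $\tau$ or $f^*$, and it asks only for constant relative accuracy in its local problems.

\smallskip\noindent
\textbf{Methods Exploiting Spectral Decay.}
\citet{liu2023} obtain cube-root gradient complexity for quadratics whose Hessian has bounded trace, with a nearly matching lower bound. Their extension to general convex functions assumes a Lipschitz Hessian and has exponent $3/7$. \citet{karmarkar2025} solve composite Euclidean matrix games with $O((\|A\|_{S_p}/\varepsilon)^{p/(p+1)})$ matrix-vector products, alternating progress steps with model updates. The exponent in Lemma~\ref{lem:schatten} is thus known in that centralized model. Their algorithm moves a low-rank part of $A$ into an explicitly known composite term and solves the resulting subproblems at no charge. In our setting those subproblems couple all $n$ coordinates and all $g_i$, so they are distributed problems themselves. Our cuts remove the need for them.

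\smallskip\noindent
\textbf{Level and Cutting-plane Methods.}
Accelerated level methods that reduce a gap in phases are due to \citet{lan2015}. The algorithm closest to ours is that of \citet{loginov2026}, who minimize Euclidean-smooth functions over the $\ell_1$ ball at the rate $1/T^3$ up to two logarithmic factors; see also \citet{martinez2026} for nondual $\ell_p/\ell_q$ settings. Their method already combines accelerated steps, rejected steps and a center of a localization set. They use Steiner points and bound the length of their path, in a geometry known to the algorithm. In our problem the geometry is given by $AA^\top$, which the master does not have. Our Gaussian center does not depend on it, and counting cuts by their margin avoids the logarithms. For quadratics, rank-one curvature learning is used by \citet{ouyang2026} and \citet{loginov2026}.

\smallskip\noindent
\textbf{Other Ingredients.}
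Cutting through a center of gravity is classical; see \citet{bertsimas2004}. The mean of a prior restricted by half-spaces is known in learning theory as the Bayes point, and \citet{gilad2004} connected it to depth under log-concave measures. The shift and change-of-covariance estimates in Lemma~\ref{lem:cuts} are standard tools for Gaussian small-ball probabilities. Recovering a primal point from a dual cutting-plane run is in the spirit of \citet{nemirovski2010}. Our treatment of inexact local solutions follows \citet{devolder2014}, and halving the regularization follows \citet{allenzhu2016}.

\smallskip\noindent
\textbf{Lower Bounds.}
\citet{arjevani2015} and \citet{chen2017} prove square-root lower bounds for structured classes of distributed algorithms. Those bounds are stated in terms of global smoothness or Lipschitz constants, without a bound on the Frobenius norm, so they do not conflict with our results. Our lower bound uses the same device of splitting Nesterov's chain between machines, with repeated columns to fit \eqref{eq:bounded}.

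\section{Optimality and Examples}

We report no experiments. Instead we show that the rate is tight and evaluate it for standard models.

\subsection{A Matching Lower Bound}

\begin{definition}[zero-respecting protocol]
Let $f(v)=\|v\|^2/(2\tau)$ and $\alpha_0=0$. A coordinate of $\R^d$ is \emph{active} if it was non-zero in a vector sent by a worker in an earlier round. A column $i$ is \emph{reachable} if $0$ does not minimize $g_i$, or if its support contains an active coordinate, or, recursively, if its support meets that of a reachable column on the same worker. A protocol is \emph{zero-respecting} if, on such instances,
\begin{itemize}
\item vectors sent by the master are supported on active coordinates;
\item vectors sent by a worker are supported on active coordinates and on the supports of its reachable columns;
\item the output has $\alpha_i=0$ for every column that is not reachable.
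\end{itemize}
\end{definition}

The definition limits neither local computation nor the number of vectors per round. It covers ADN, CoCoA and accelerated CoCoA+ with minimum-norm exact local solutions. It also covers our method with exact local solutions and the default center. Indeed, \eqref{eq:local} leaves unreachable coordinates at zero, while $c$, $M-I$ and the cut normals involve only coordinates that the workers have already revealed.

\begin{theorem}[lower bound]\label{th:lower}
Let $K\ge2$, $T\ge1$, $n\ge2T$ and $L,R,\tau>0$. There is an instance satisfying \eqref{eq:bounded} on which the output $\alpha$ of any zero-respecting protocol after $T$ rounds obeys
\[
F(\alpha)-F(\alpha^\star)\ \ge\ \frac{\varepsilon_0}{2}\ \ge\ \frac{n^2L^2R^2}{512\,\tau T^3}.
\]
There is also an instance satisfying \eqref{eq:bounded}, with $\mu$-strongly convex $g_i$ and $nR^2/(\mu\tau)\le512\,T^3$, on which at least a quarter of the initial suboptimality remains after $T$ rounds.
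\end{theorem}

\begin{remark}[dependence on $n$]\label{rem:n}
The constant printed in Theorem~1 of \citet{duenner2018} is proportional to $(L^2R^2/\tau+\varepsilon_0)\sigma_{\sup}$ and does not show $n$. Their proof bounds a block-diagonal quadratic form on the box by $4L^2R^2/\tau$. Summing over the coordinates gives $4L^2R^2\sum_k|\mathcal I_k|^2/\tau$ instead, and Table~\ref{tab} uses this value. The dependence on $n$ cannot be dropped. On the first instance of Theorem~\ref{th:lower} with $K=2$, the model of ADN majorizes $F$ once its scaling reaches $2$, so $\sigma_{\sup}$ is bounded independently of $T$. For $n\ge16T^{3/2}$ we also have $\varepsilon_0\ge L^2R^2/\tau$. The printed bound would then give accuracy $\varepsilon_0/4$ in a number of rounds independent of $T$, contradicting Theorem~\ref{th:lower}.
\end{remark}

\subsection{Rates for Standard Models}

\paragraph{$L_1$ Regularization.}
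In sparse logistic regression, let the $d$ rows of $A$ be examples of norm at most $1$, and let $f$ be the average logistic loss. Then $\tau=4d$ and $\|A\|_F^2\le d$. Starting from zero, Theorem~\ref{th:convex} gives $O(1+(\|\alpha^\star\|^2/\varepsilon)^{1/3})$ rounds.

\paragraph{$L_2$ Regularization.}
Let the columns $a_i$ of $A$ be examples of norm at most $1$, and consider
\[
P(w)=\frac\tau2\|w\|^2+\frac1n\sum\nolimits_i\phi_i(a_i^\top w).
\]
For convex $1$-Lipschitz losses $\phi_i$, such as the hinge loss, \eqref{eq:bounded} holds with $L=1/n$ and $R=1$. A support vector machine can therefore be trained in $O(1+(\tau\varepsilon)^{-1/3})$ rounds. For the logistic loss we have $\mu=4n$, and Theorem~\ref{th:strong} gives $O((1+\tau^{-1/3})\log(2\varepsilon_0/\varepsilon))$ rounds. In all three examples the worst-case accelerated bound has exponent $1/2$ in place of $1/3$.

\section{Conclusion}

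For the problem class of \citet{duenner2018}, error of order $1/T^3$ is attainable in $T$ rounds with messages of length $O(d)$, and no zero-respecting protocol does better. The gain comes from keeping the information in rejected steps, as curvature corrections and as cuts. Three questions remain open: whether the lower bound extends to arbitrary protocols with a limited number of bits, what the exact dependence on $\log(1/\varepsilon)$ is in the strongly convex case, and whether a cheaper center can make the method practical.

\clearpage
\appendix
\part*{Appendix}

\section{Analysis}

The proofs are arranged as follows.
\begin{enumerate}
\item Sections~\ref{app:model} and~\ref{app:success} bound the error of the model and the progress made by successful steps.
\item Sections~\ref{app:corr} and~\ref{app:cuts} count the two kinds of unsuccessful steps.
\item Sections~\ref{app:stage} and~\ref{app:final} analyze the outer loop and derive the rates.
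\item Section~\ref{app:lower} proves the lower bound.
\end{enumerate}
Besides basic convex analysis and the existence of centers, we use one external result. The inequality of \citet{sidak1967} states that a centered Gaussian vector $(Y_1,\dots,Y_N)$ with arbitrary covariance satisfies
\begin{equation}\label{eq:sidak}
\Pr\big[|Y_j|\le t_j\text{ for all }j\big]\ \ge\ \prod\nolimits_j\Pr\big[|Y_j|\le t_j\big]\qquad\text{for all }t_1,\dots,t_N>0 .
\end{equation}

\subsection{Model Error}\label{app:model}

\begin{lemma}\label{lem:model}
Let $g$ be $\mu$-strongly convex and let $\tilde\alpha$ be a $\delta$-solution of \eqref{eq:local}. Then, for all $w$,
\[
P(w)\le P_{\tilde\alpha}(w)+\|A^\top(w-y)\|^2/\mu+2\delta .
\]
\end{lemma}

\begin{proof}
We may assume $f^*(w)<\infty$. Let $\varphi$ be the objective of \eqref{eq:local}, let $\alpha_y$ be its minimizer, and put $b:=A^\top(w-y)$. Strong convexity gives $\varphi(\alpha)\ge\varphi(\alpha_y)+\frac\mu2\|\alpha-\alpha_y\|^2$ for all $\alpha$. In particular, $\frac\mu2\|\tilde\alpha-\alpha_y\|^2\le\delta$. For $\alpha\in\dom g$, two applications of Young's inequality yield
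\begin{align*}
P_\alpha(w)-P_{\tilde\alpha}(w)
&=\varphi(\tilde\alpha)-\varphi(\alpha)+\ip{b}{\tilde\alpha-\alpha}\\
&\le\delta+\Big(\ip{b}{\alpha_y-\alpha}-\frac\mu2\|\alpha-\alpha_y\|^2\Big)+\ip{b}{\tilde\alpha-\alpha_y}\\
&\le\delta+\frac{\|b\|^2}{2\mu}+\Big(\frac{\|b\|^2}{2\mu}+\delta\Big).
\end{align*}
Now take the supremum over $\alpha$.
\end{proof}

\subsection{Function Decrease}\label{app:success}

\begin{proof}[Proof of Lemma~\ref{lem:success}]
Consider a successful step with local solution $\alpha$, and let $x^+:=(1-\frac1m)x+\frac1mz^+$. Since $x^+-y=u/m$ and the step passed the curvature test,
\[
\|A^\top(x^+-y)\|^2/\mu=\tau\,u^\top\Gamma u\le4\tau\|u\|_M^2 .
\]
We apply Lemma~\ref{lem:model}, the convexity of $P_\alpha$, the bound $P_\alpha\le P$ and the level test:
\begin{align*}
P(x^+)&\le\Big(1-\frac1m\Big)P(x)+\frac1mP_\alpha(z^+)+4\tau\|u\|_M^2+\frac{\Delta}{16m}\\
&=\Big(1-\frac1m\Big)P(x)+\frac1m\Big(\model(z^+)+\frac\Delta{16}\Big)
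\ \le\ \Big(1-\frac1m\Big)P(x)+\frac1m\Big(\ell+\frac{3\Delta}{16}\Big).
\end{align*}
Other steps leave $x$ unchanged, and initially $P(\bar x)\le\Delta-F(\ab)=\ell+\Delta/2$. After $2m$ successful steps we thus have
\[
P(x)\le\ell+\frac{3\Delta}{16}+e^{-2}\,\frac{5\Delta}{16}\le\ell+\frac\Delta4 .
\]
This means that $\Gap(\ab,x)\le\frac34\Delta$.

If the phase returns $\alpha'=\sum_t\omega_t\alpha^{(t)}$ instead, convexity of $g$ gives $F(\alpha')\le\Phi(\omega)\le-\ell$. Hence $\Gap(\alpha',\bar x)\le\Delta/2$.
\end{proof}

\subsection{Bound on the Number of Corrections}\label{app:corr}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $E:=I+\Gamma-M$. Initially $E=\Gamma\succeq0$. At a correction we have $r=Eu$ and $u^\top r>3u^\top Mu\ge0$, so the update is well defined and $M$ increases. The matrix $E$ becomes $E-Euu^\top E/(u^\top Eu)$, which is positive semidefinite by the Cauchy--Schwarz inequality for $E$. This proves $I\preceq M\preceq I+\Gamma$.

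Since $(u^\top r)^2\le(u^\top Mu)(r^\top M^{-1}r)$, a correction multiplies $\det M$ by
\[
1+\frac{r^\top M^{-1}r}{u^\top r}\ \ge\ 1+\frac{u^\top r}{u^\top Mu}\ >\ 4 .
\]
After $j$ corrections, at most $j$ eigenvalues of $M$ differ from $1$. Because $M\preceq2\Gb$, each ordered eigenvalue of $M$ is at most twice the corresponding eigenvalue of $\Gb$. All eigenvalues of $\Gb$ are at least $1$. By \eqref{eq:Gb},
\[
4^j\le\det M\le2^j\det\Gb\le2^je^{2m},
\]
and therefore $j\le2m/\log2<3m$.
\end{proof}

\subsection{Bound on the Number of Cuts}\label{app:cuts}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
\emph{(a) A point at which all minorants are below the level.}
Let $\omega$ minimize $\Phi$, and put
\[
\hat v:=\sum\nolimits_t\omega_tA\alpha^{(t)},\qquad\hat g:=\sum\nolimits_t\omega_tg(\alpha^{(t)}),\qquad\hat w:=\nabla f(\hat v).
\]
First-order optimality on the simplex gives $\ip{\hat w}{A\alpha^{(t)}}+g(\alpha^{(t)})\ge\ip{\hat w}{\hat v}+\hat g$ for all $t\ge0$. As the phase fails,
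\begin{equation}\label{eq:below}
P_{\alpha^{(t)}}(\hat w)\le f^*(\hat w)-\ip{\hat w}{\hat v}-\hat g=-\Phi(\omega)<\ell\qquad\text{for all }t\ge0 .
\end{equation}
For $t=0$, combining this with \eqref{eq:weak} gives $\frac\tau2\|\hat w-c\|^2\le\frac\Delta2$. Equivalently,
\begin{equation}\label{eq:near}
\|\hat w-c\|^2/(2\nu^2)\le128m .
\end{equation}

\emph{(b) This point satisfies every cut with a margin.}
Consider a cut with local solution $\alpha$ and normal $a:=Mu$. Optimality of $z^+$ means that $-8\tau m\,a\in\partial P_\alpha(z^+)$. Using \eqref{eq:below} and $\ip au=\|u\|_M^2$, we get
\[
\ell>P_\alpha(z^+)-8\tau m\ip{a}{\hat w-z^+}
=\model(z^+)+4\tau m\|u\|_M^2-8\tau m\ip{a}{\hat w-z}.
\]
At a cut we have $\model(z^+)>\ell+\Delta/8$, so
\[
8\tau m\ip{a}{\hat w-z}>\frac\Delta8+4\tau m\|u\|_M^2\ge\sqrt{2\Delta\tau m}\,\|u\|_M .
\]
Moreover, $M\preceq2\Gb$ implies $\|u\|_M=\|a\|_{M^{-1}}\ge\|a\|_{\Gb^{-1}}/\sqrt2$. Therefore
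\begin{equation}\label{eq:margin}
\ip{a}{\hat w-z}>\frac18\sqrt{\frac{\Delta}{\tau m}}\,\|a\|_{\Gb^{-1}}=2\nu\|a\|_{\Gb^{-1}} .
\end{equation}
In particular, $a\neq0$.

\emph{(c) The remaining Gaussian mass.}
Let $a_1,\dots,a_N$ be the normals of all cuts, and let $Q$ be the final polyhedron. Each cut passes through a center, so
\begin{equation}\label{eq:upper}
\pi(Q)\le(3/4)^N .
\end{equation}
For a lower bound, consider the symmetric set
\[
Z:=\big\{\xi\in\R^d:\ |\ip{a_j}{\xi}|\le2\nu\|a_j\|_{\Gb^{-1}}\text{ for }j=1,\dots,N\big\}.
\]
By \eqref{eq:margin}, $\hat w+Z\subseteq Q$. Let $\psi$ and $\bar\psi$ be the densities of $\mathcal N(0,\nu^2I)$ and $\mathcal N(0,\nu^2\Gb^{-1})$. The symmetry of $Z$ and \eqref{eq:near} give
\[
\pi(Q)\ge\int_Z\psi(\xi+\hat w-c)\,d\xi
=e^{-\|\hat w-c\|^2/(2\nu^2)}\int_Z\cosh\Big(\frac{\ip{\xi}{\hat w-c}}{\nu^2}\Big)\psi(\xi)\,d\xi
\ge e^{-128m}\int_Z\psi .
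\]
Since $\Gb\succeq I$, we have $\bar\psi\le(\det\Gb)^{1/2}\psi\le e^m\psi$ pointwise. Under $\bar\psi$, the variable $\ip{a_j}{\xi}$ is a centered Gaussian with standard deviation $\nu\|a_j\|_{\Gb^{-1}}$. It lies within two standard deviations of zero with probability above $0.95$. Hence \eqref{eq:sidak} yields $\int_Z\bar\psi\ge0.95^N$, and altogether
\[
\pi(Q)\ge e^{-129m}\,0.95^N .
\]
Comparing with \eqref{eq:upper} gives $N\log(19/15)\le129m$. As $\log(19/15)>0.236$, we conclude that $N<550m$.
\end{proof}

\subsection{Bound on the Number of Phases}\label{app:stage}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Let $\alpha_j^\star$ be the minimizer of $F^{\lambda_j}$ and put $D_j:=\|\alpha_j^\star-\alpha_0\|$. Adding the optimality inequalities for two values of the regularization parameter shows that $D_j\le D_{j+1}\le D$. Throughout, $\rho:=\|\ab-\alpha_0\|$ refers to the current $\ab$.

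\emph{Stage $0$.} Here $\bar x=\nabla f(A\alpha_0)$ and $P^{\lambda_0}(\bar x)\le P^{\lambda_0}_{\ab}(\bar x)+\lambda_0\rho^2/16$. Hence
\[
\Gap^{\lambda_0}(\ab,\bar x)\le f(A\ab)-f(A\alpha_0)-\ip{\bar x}{A(\ab-\alpha_0)}+\frac{\lambda_0\rho^2}{16}
\le\frac{\bar s^2\rho^2}{2\tau}+\frac{\lambda_0\rho^2}{16}=\frac{\lambda_0\rho^2}{8},
\]
which is \eqref{eq:inv}. If $\rho=0$, then $0\in\partial F^{\lambda_0}(\alpha_0)=\partial F(\alpha_0)$, so $\alpha_0$ is optimal. From now on assume that $\rho>0$ in stage $0$.

\emph{Consequences of \eqref{eq:inv}.} Suppose that \eqref{eq:inv} holds for $\lambda=\lambda_j$, and let $\alpha_x$ maximize $\alpha\mapsto P^\lambda_\alpha(\bar x)$. By strong convexity and \eqref{eq:weak},
\begin{align*}
\tfrac\lambda2\|\ab-\alpha_j^\star\|^2&\le F^\lambda(\ab)-F^\lambda(\alpha_j^\star)\le\Gap^\lambda(\ab,\bar x),\\
\tfrac\lambda2\|\ab-\alpha_x\|^2&\le P^\lambda(\bar x)-P^\lambda_{\ab}(\bar x)\le\Gap^\lambda(\ab,\bar x).
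\end{align*}
Both distances are therefore at most $\rho/2$, which gives
\begin{equation}\label{eq:rho}
\rho/2\le D_j\le3\rho/2\qquad\text{and}\qquad\|\alpha_x-\alpha_0\|\le3\rho/2 .
\end{equation}
In particular $D_0>0$, and so $\rho>0$ at the end of every stage.

Next let $0<\theta\le\lambda$ be such that $g^\lambda$ is $2\theta$-strongly convex. For every $\alpha\in\dom g$,
\[
P_\alpha^{\lambda-\theta}(\bar x)\le P^\lambda(\bar x)-\theta\|\alpha-\alpha_x\|^2+\tfrac\theta2\|\alpha-\alpha_0\|^2\le P^\lambda(\bar x)+\theta\|\alpha_x-\alpha_0\|^2 .
\]
Together with $F^{\lambda-\theta}\le F^\lambda$ and \eqref{eq:rho}, this gives
\begin{equation}\label{eq:warm}
\Gap^{\lambda-\theta}(\ab,\bar x)\le\big(\tfrac18\lambda+\tfrac94\theta\big)\rho^2 .
\end{equation}

\emph{Stage $j\ge1$.} Apply \eqref{eq:warm} with $\lambda=\lambda_{j-1}$ and $\theta=\lambda_j$. At the start of the stage we obtain
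\[
\Gap^{\lambda_j}(\ab,\bar x)\le\tfrac52\lambda_j\rho^2=\Delta,\qquad 0<\Delta\le10\lambda_jD_{j-1}^2\le10\lambda_jD_j^2 .
\]
By Lemma~\ref{lem:success}, $\Delta$ remains an upper bound on the gap, so all phases have valid input. Only finitely many of them fail, because $m$ doubles each time.

Once $\Delta\le\lambda_jD_j^2/18$, strong convexity gives $\|\ab-\alpha_j^\star\|\le D_j/3$. Then $\rho\ge2D_j/3$, so $\Delta\le\lambda_j\rho^2/8$ and the stage ends. Since $(3/4)^{19}<1/180$, at most $19$ phases that do not fail are needed. The exit condition of the loop implies \eqref{eq:inv}.
\end{proof}

\subsection{Final Convergence Result}\label{app:final}

\begin{proof}[Proof of Lemma~\ref{lem:schatten}]
For finite $p$ we have $\log_+t\le t^p$. The sum in \eqref{eq:m} is thus at most $(B/\sqrt{\lambda\tau})^pm^{-p}$, which is at most $m$ when $m\ge X(\lambda)$. For $p=\infty$ the sum vanishes when $m\ge X(\lambda)$. This proves the first claim.

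Let $J=J(\lambda)$. If $J=0$, then $\cT(\lambda)=m(\lambda_0)=1$. Otherwise $\lambda_J>\lambda/2$, so $X(\lambda_J)\le\sqrt2X(\lambda)$. The numbers $X(\lambda_j)$ grow geometrically with ratio at least $2^{1/4}$. Hence the indices $j\le J$ with $X(\lambda_j)\ge1$ contribute $O(X(\lambda))$ to $\cT(\lambda)$. Every other index contributes $1$ and satisfies $2^j<8\bar s^2/B^2$. There are $O(1+\log_+(\bar s/B))$ such indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Fix $\lambda>0$ and let $J=J(\lambda)$. We first count the rounds up to the end of stage $J$. In stage $j$ the parameter $m$ is doubled only if $m<m(\lambda_j)$, and $m(\lambda_j)$ is non-decreasing in $j$. Thus $m<2m(\lambda_j)$ throughout stage $j$. By Lemma~\ref{lem:stage} and Section~\ref{sec:impl}, the phases of that stage which do not fail cost $O(m(\lambda_j))$ rounds. The failing phases of all stages use distinct powers of two below $m(\lambda_J)$, so together they cost $O(m(\lambda_J))$ rounds. The total is $O(\cT(\lambda))$.

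At the end of stage $J$, with $\rho=\|\ab-\alpha_0\|$, inequality \eqref{eq:inv} gives
\[
F(\ab)=F^{\lambda_J}(\ab)-\tfrac12\lambda_J\rho^2\le-P^{\lambda_J}(\bar x)\le F^{\lambda_J}(\alpha^\star)\le F(\alpha^\star)+\tfrac12\lambda D^2 .
\]
Choosing $\lambda=\varepsilon/D^2$ proves the first claim. Lemma~\ref{lem:schatten} with $p=2$ and $B=\bar s=\|A\|_F$ gives the second.

Under \eqref{eq:bounded}, every $\alpha\in\dom g$ satisfies $\|\alpha-\alpha_0\|^2\le4nL^2$. Hence $P(\bar x)\le P^{\lambda_J}(\bar x)+2\lambda nL^2$, and the display above yields $\Gap(\ab,\bar x)\le2\lambda nL^2$. Choose $\lambda=\varepsilon/(2nL^2)$ and use $\|A\|_F^2\le nR^2$ to obtain the third claim.

Finally, if the algorithm stops in stage $0$, then $\alpha_0$ is optimal. Thus $-A^\top\bar x\in\partial g(\alpha_0)$ and the duality gap is already zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
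As shown above, completing stage $J=J(\mu)$ takes $O(\cT(\mu))$ rounds. The function $g^{\lambda_J}$ is strongly convex with modulus $\mu+\lambda_J\ge2\lambda_J$, so \eqref{eq:warm} applies with $\theta=\lambda=\lambda_J$. Using $\rho\le2D$ from \eqref{eq:rho} and $\frac\mu2D^2\le\varepsilon_0$, we get
\[
\Gap(\ab,\bar x)\le3\lambda_J\rho^2=\Delta\le12\mu D^2\le24\varepsilon_0 .
\]
By Lemma~\ref{lem:success}, $O(\log(2\varepsilon_0/\varepsilon))$ further phases that do not fail bring $\Delta$, and with it the gap, below $\varepsilon$. Each of them has $m<2m(\mu)$, and the failing phases cost $O(m(\mu))$ rounds in total. The explicit bound follows from Lemma~\ref{lem:schatten} with $p=2$.
\end{proof}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $d:=2T$, $q:=\lfloor n/d\rfloor\ge n/(2d)$ and $h:=q^2R^2/(4\tau)$. Let $e_1,\dots,e_d$ be the standard basis and put $e_0:=0$. For $j=1,\dots,d$, \emph{class} $j$ consists of $q$ copies of the column $\frac R2(e_j-e_{j-1})$. The remaining columns are zero. Distribute the odd classes over the odd-numbered workers and the even classes over the even-numbered ones.

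Take $f(v)=\|v\|^2/(2\tau)$. Let $g_i$ be the indicator function of $[-L,L]$, plus the linear term $-hL\alpha_i/(dq)$ if column $i$ is in class $1$. Write $\beta_j$ for the average of $\alpha$ over class $j$, and set $\beta_{d+1}:=0$. On the box,
\[
F(\alpha)=\frac h2\sum_{j=1}^d(\beta_j-\beta_{j+1})^2-\frac{hL}{d}\beta_1
=\frac h2\sum_{j=1}^d\Big(\beta_j-\beta_{j+1}-\frac Ld\Big)^2-\frac{hL^2}{2d}.
\]
The choice $\beta_j=L(d+1-j)/d$ is feasible and makes every square on the right vanish. Since $F(0)=0$,
\[
\varepsilon_0=\frac{hL^2}{2d}\ge\frac{n^2L^2R^2}{32\tau d^3}=\frac{n^2L^2R^2}{256\,\tau T^3}.
\]

We claim that in round $t$ only classes $1,\dots,t$ can be reachable. Different classes on the same worker have disjoint supports, so the recursive rule never adds a class. In round $1$ no coordinate is active, and only class $1$ is reachable. If the claim holds up to round $t$, then the active coordinates in round $t+1$ lie in $\{1,\dots,t\}$. These meet only the supports of classes $1,\dots,t+1$, which proves the claim.

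After $T$ rounds, therefore, $\beta_j=0$ for all $j>T$. The last $T$ squares then contribute $T\cdot hL^2/(2d^2)=\varepsilon_0/2$. This proves the first statement.

For the second, add $\frac\mu2\alpha_i^2$ to every $g_i$, where $\mu:=\varepsilon_0/(2nL^2)$ and $\varepsilon_0$ is the value above. The reachability argument is unchanged. The objective does not decrease anywhere, its value at $0$ stays the same, and its minimum rises by at most $\mu nL^2/2=\varepsilon_0/4$. So the new initial suboptimality is at most $\varepsilon_0$, and at least $\varepsilon_0/4$ remains after $T$ rounds. Finally, $nR^2/(\mu\tau)=2n^2L^2R^2/(\tau\varepsilon_0)\le512\,T^3$.
\end{proof}

\end{document}
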